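# NONPARAMETRIC DENSITY ESTIMATION FOR φ-MIXING SEQUENCES WITHOUT A MIXING RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strictly stationary $\phi$-mixing sequence whose coefficients tend to zero arbitrarily slowly. We show that sums of $n$ terms have variance at most a constant times the bound for independent data, for all square integrable functions orthogonal to a subspace of dimension $n^{o(1)}$. It follows that the classical maximal inequality for a finite class of bounded functions remains true when $n^{o(1)}$ is added to the entropy. For every class of densities with uniformly bounded ratios, the minimax squared Hellinger risk is at most a constant times the risk from $cn$ independent observations, plus $n^{-1+o(1)}$. An entropy bound for the risk holds without the condition on ratios. For a bounded density and a polynomially growing number of cells, the linear wavelet estimator of a partial derivative has the independent $L_p$ rate on compact sets for $p<\infty$, and we find its exact asymptotic integrated variance. The entropy bound fails for $\alpha$-, $\beta$- and $\rho$-mixing without a rate.

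**Keywords and phrases:** $\phi$-mixing, minimax risk, maximal inequality, multivariate density, partial derivatives, wavelets.

## 1. Introduction

Wavelet estimators of the derivatives of a density were studied for independent data by Prakasa Rao (1996, 2000). Hosseinioun, Doosti and Niroumand (2009) took up the multivariate problem for mixing sequences. Their stated aim is to recover the $L_p$ rate of independent observations. Their theorem, which concerns the variance and the uniform error, assumes $\sum\phi^{1/2}(k)<\infty$. Behind this aim lies a question about all estimators and all classes of densities: how fast must a sequence mix for its marginal density to be estimable at the independent rate?

For a strictly stationary sequence $(X_t)_{t\in\mathbb Z}$, put $\mathcal A_s=\sigma(X_t:t\le s)$ and $\mathcal B_k=\sigma(X_t:t\ge k)$. With $A\in\mathcal A_0$ and $B\in\mathcal B_k$, the four classical conditions ask that the following coefficients tend to zero.

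1. $\alpha(k)=\sup|P(A\cap B)-P(A)P(B)|$.
2. $\beta(k)=E\sup_B|P(B\mid\mathcal A_0)-P(B)|$.
3. $\phi(k)=\sup|P(B\mid A)-P(B)|$.
4. $\rho(k)=\sup\{|\mathrm{corr}(U,V)|:U\in L_2(\mathcal A_0),\,V\in L_2(\mathcal B_k)\}$.

The answers known to us all prescribe a rate. Masry (1994) and Leblanc (1996) treated wavelet estimators in this way. Viennet (1997) obtained the independent $L_p$ rate, $p\ge2$, under $\sum k^{p-2}\beta(k)<\infty$, and Dedecker and Merlevède (2016) extended this to weaker coefficients. Zhao and Lin (2013) treated kernel estimators under $\sum\rho^{2/p}(2^j)<\infty$. For general classes of functions, Doukhan, Massart and Rio (1995) assume summable $\beta$ coefficients, and the inequalities of Samson (2000) have bounded constants when $\sum\phi^{1/2}(k)<\infty$. Closest in spirit is the work of Deb and Mukherjee (2024), who showed that a sufficiently complex class can keep the independent rate under polynomial but nonsummable mixing.

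We prove that for $\phi$-mixing and Hellinger loss no rate is needed. Every minimax rate $n^{-a}$, $0<a<1$, over a class of densities with uniformly bounded ratios is preserved (Theorem 4.2). The polynomial upper bounds given by metric entropy are preserved for arbitrary classes, and none of the other three conditions has this property (Theorem 4.4). Theorem 4.3 treats the wavelet estimator of a partial derivative of a bounded density.

These results rest on Theorem 4.1. Without a rate, the classical variance bound loses a factor $n^{o(1)}$, which multiplies the entropy of a class. We show that the loss is confined to $n^{o(1)}$ directions, so that it is only added to the entropy. We do not determine the best size of the added term. Nor do we claim that parametric, pointwise or uniform rates are preserved.

## 2. Discussion of the Assumptions

We use two conditions.

$C_1$: The sequence $(X_t)$ is strictly stationary, takes values in an arbitrary measurable space, and has $\phi$-mixing coefficients bounded by a given nonincreasing sequence $\phi(k)\to0$.

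$C_2$: The variable $X_0$ has a bounded density $f$ on $\mathbb R^d$. The function $\Phi$ is a compactly supported orthonormal scaling function of an $r$-regular multiresolution analysis, and $\nu$ is a multi-index with $|\nu|\le r$.

Condition $C_1$ is assumed throughout Section 3, and $C_2$ is used only for wavelets. Joint densities need not exist.

Fix $k_0$ with $\phi(k_0)\le1/16$. Unless stated otherwise, positive constants $C,c,K_1,K_2,K_3$ depend only on $k_0$, and $C(q)$ depends also on $q$. We write $\|g\|$ for the $L_2$ norm under the law $Q$ of $X_0$, and $Ey$ for $Ey(X_0)$. For a scalar or vector function $y$, put
$$S_n(y)=\sum_{t=1}^n\{y(X_t)-Ey\}.$$

By $C_1$, $|P(B\mid\mathcal A_s)-P(B)|\le\phi(k)$ a.s. for $B\in\mathcal B_{s+k}$. Also $\rho(k)\le2\phi^{1/2}(k)$ (Doukhan, 1994). The latter gives a nondecreasing sequence $1\le\eta_n=n^{o(1)}$, depending only on $\phi$, such that
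$$\|S_L(g)\|_2\le\eta_n\sqrt L\,\|g\|,\qquad L\le n.\tag{2.1}$$
This is the doubling argument of Ibragimov (1975). Let $s_L\le L$ be the supremum of $\|S_L(g)\|_2$ over $\|g\|\le1$ and all sequences satisfying $C_1$. Moving the second half of a sum by $k$ places gives
$$s_{2L}\le(2+4\phi^{1/2}(k))^{1/2}s_L+2k.$$
Iteration with a large fixed $k$, followed by binary expansion of $L$, gives $s_L=O(L^{1/2+\delta})$ for every $\delta>0$.

## 3. Preliminaries

The first two lemmas adapt the stopping arguments of Ottaviani and Hoffmann-Jørgensen. Their use under $\phi$-mixing is known; see Peligrad (1985) and Utev (1991). We prove the forms that we need.

**Lemma 3.1.** *Let $Z_t=z_t(X_t)$, $1\le t\le n$, take values in a Euclidean space, and put $T_{s,t}=Z_{s+1}+\dots+Z_t$. Suppose that $|Z_t|\le b$ and $\|T_{s,n}\|_2\le\sigma$ for $0\le s\le n$. Then, almost surely and for $q\ge1$,*
$$E\Big(\exp\frac{|T_{0,n}|}{C(\sigma+b)}\,\Big|\,\mathcal A_0\Big)\le e,\qquad E(|T_{0,n}|^q\mid\mathcal A_0)\le C(q)(\sigma+b)^q.$$

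*Proof.* Put $a=4\sigma+k_0b$. Remove the first $k_0$ terms of $T_{s,n}$ and apply Chebyshev's inequality and $C_1$ to the rest. This gives $P(|T_{s,n}|>a\mid\mathcal A_s)\le1/8$ for every $s$.

Let $\tau$ be the first $t>s$ with $|T_{s,t}|>2a$. If $\tau=t$ and $|T_{t,n}|\le a$, then $|T_{s,n}|>a$. Hence $\frac78P(\tau\le n\mid\mathcal A_s)\le\frac18$. Moreover $|T_{s,\tau}|\le2a+b$. Restarting at each such time, we obtain
$$P(|T_{0,n}|>i(2a+b)\mid\mathcal A_0)\le7^{-i},\qquad i=0,1,\dots$$
Both assertions follow. ∎

We shall apply the moment bound to sums that depend linearly on finitely many coefficients. The coefficients may then be bounded $\mathcal A_0$-measurable variables. This is immediate when they take finitely many values, and follows in general by approximation.

**Lemma 3.2.** *Let $Z_t=z_t(X_t)\ge0$ belong to $L_q$, $q\ge1$. Put $R=\sum_{t=1}^nZ_t$ and $Z^*=\max_tZ_t$. Then $\|R\|_q\le C(q)(ER+\|Z^*\|_q)$.*

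*Proof.* If the partial sums first exceed $x\ge0$ at time $t$, then $R\le x+k_0Z^*+\sum_{u\ge t+k_0}Z_u$. Given $\mathcal A_t$, the last sum exceeds $4ER$ with probability at most $1/4+1/16$. Thus
$$P(R-k_0Z^*-4ER>x)\le\tfrac12P(R>x).$$
Integration gives $\|(R-k_0Z^*-4ER)_+\|_q\le2^{-1/q}\|R\|_q$. The triangle inequality completes the proof. ∎

The next lemma is the main step. It says that a vector whose second moment is spread over many directions has sums with linearly growing variance.

**Lemma 3.3.** *Let $J\ge1$ be an integer and $\eta=\eta_{2^J}$. Let $\mathcal Y$ be the set of measurable functions $y$, with values in any $\mathbb R^m$, such that*
$$E|y|^2\le1,\qquad E\langle u,y\rangle^2\le\frac{|u|^2}{J^2\eta^2}\quad\text{for all }u.$$
*Then $E|S_{2^j}(y)|^2\le C2^j$ for all $y\in\mathcal Y$ and $0\le j\le J$.*

*Proof.* Let $h$ be the least number $\ge1$ such that $\|S_{2^j}(y)\|_2\le h2^{j/2}$ for all these $y$ and $j$. It is finite by (2.1). We shall prove $h^2\le Ch$.

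The set $\mathcal Y$ is closed under multiplication by indicators. For $y\in\mathcal Y$ and $L\le2^J$, binary expansion and (2.1) give
$$\|S_L(y)\|_2\le4h\sqrt L,\qquad\|\langle u,S_L(y)\rangle\|_2\le|u|\sqrt L/J.\tag{3.1}$$
In Steps 1 to 3, $n\le2^J$ is a power of two.

*Step 1: small summands.* Suppose that $y\in\mathcal Y$ and $|y|\le\varepsilon\sqrt n$, where $1/J\le\varepsilon\le1$. We claim that
$$\big\|(|S_n(y)|^2-K_1h^2n)_+\big\|_8\le Ch^2n\sqrt\varepsilon.\tag{3.2}$$
Choose a power of two $N$ with $1/\varepsilon\le N<2/\varepsilon$. If $N>n$, then $\varepsilon<1/n$ and $|S_n(y)|^2\le4n$, so it suffices to take $K_1\ge4$.

Otherwise split $S_n(y)$ into consecutive block sums $B_1,\dots,B_N$ of length $L=n/N$. Then
$$|S_n(y)|^2=\sum_i|B_i|^2+2\sum_i\langle B_i,B_{i+1}+\dots+B_N\rangle.$$
The centred summands are bounded by $2\varepsilon\sqrt n\le3\sqrt L$. By Lemma 3.1 and (3.1),
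$$E(|B_i|^q\mid\mathcal A_{(i-1)L})\le C(q)(h\sqrt L)^q.$$
So the conditional means of the $|B_i|^2$ add up to at most $K_1h^2n$. By Burkholder's inequality, the remaining martingale has $L_8$ norm at most $C\sqrt N\,h^2L\le Ch^2n\sqrt\varepsilon$.

For the $i$th cross term, condition on $\mathcal A_{iL}$ and apply Lemma 3.1 in the direction $B_i$. By the second part of (3.1),
$$\|\langle B_i,B_{i+1}+\dots+B_N\rangle\|_8\le C\|B_i\|_8\,\varepsilon\sqrt n\le Ch\varepsilon\sqrt{Ln}.$$
The sum of these $N$ bounds is at most $Chn\sqrt\varepsilon$. This proves (3.2).

Put $K_2^2=K_1+1$. We have $(x-a)_+^2\le(x^2-a^2)_+$ for $x,a\ge0$, and $(x-1)_+\le x_+^8$. Hence (3.2) gives
$$E\big(n^{-1/2}|S_n(y)|-K_2h\big)_+^2\le Ch^2\varepsilon^4.\tag{3.3}$$

*Step 2: summands bounded by $\sqrt n$.* Let $y\in\mathcal Y$ with $|y|\le\sqrt n$. Put $\lambda=E|y|^4/n\le1$ and $\varepsilon=\max(\lambda^{1/4},1/J)$. Write $y=y'+y''$ with $y'=y1\{|y|\le\varepsilon\sqrt n\}$, and let $R=n^{-1/2}\sum_{t=1}^n|y''(X_t)|$.

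We have $ER\le\lambda/\varepsilon^3\le\varepsilon$, and the largest summand of $R$ has fourth moment at most $\lambda$. Lemma 3.2 gives $ER^4\le C\varepsilon^4$. Also $n^{-1/2}|S_n(y'')|\le R+ER\le2+R^2$. Together with (3.3) for $y'$, this yields
$$E\big(n^{-1/2}|S_n(y)|-K_3h\big)_+^2\le Ch^2\big(n^{-1}E|y|^4+J^{-4}\big).\tag{3.4}$$

*Step 3: large summands.* Suppose that $E|z|^2=v\le1$ and that $|z|^2>n/2$ wherever $z\ne0$. The sum $n^{-1/2}\sum_{t=1}^n|z(X_t)|$ has mean at most $\sqrt2\,v$, and its largest summand has second moment at most $v$. By Lemma 3.2, $W=n^{-1/2}S_n(z)$ satisfies
$$E|W|\le3v,\qquad E|W|^2\le Cv.\tag{3.5}$$

*Step 4: all scales together.* Fix $y\in\mathcal Y$ and $0\le I\le J$. Put
$$y_j=y1\{|y|^2\le2^j\},\qquad v_j=E|y_{j+1}-y_j|^2,\qquad\lambda_j=2^{-j}E|y_j|^4+J^{-4}.$$
Disjointness of supports and summation of geometric series give
$$\sum_jv_j\le1,\qquad\sum_{j=0}^J\lambda_j\le4,\qquad\sum_{j\ge0}2^{-j/2}|y_j(x)|\le4\quad\text{for every }x.\tag{3.6}$$
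Define
$$A_j=2^{-j}E|S_{2^j}(y_j)|^2,\qquad A_j'=2^{-j-1}E|S_{2^{j+1}}(y_j)|^2.$$
Then $A_0\le1$. We pass from $A_j$ to $A_j'$ by doubling the length, and from $A_j'$ to $A_{j+1}$ by raising the truncation level.

Let $V_j=2^{-j/2}S_{2^j}(y_j)$, and let $U_j$ be the same normalized sum over $-2^j<t\le0$. Stationarity gives $A_j'-A_j=E\langle U_j,V_j\rangle$. For fixed vectors $u_j$ with $|u_j|\le1$, we have $\sum_{j<I}\langle u_j,V_j\rangle=\sum_{t\ge1}Z_t$, where
$$Z_t=\sum_{j<I,\ 2^j\ge t}2^{-j/2}\langle u_j,\,y_j(X_t)-Ey_j\rangle.$$
By (3.6), $|Z_t|\le8$. By (3.1), each $j$ contributes at most $1/J$ to the $L_2$ norm of a sum of the $Z_t$ over an interval, so that norm is at most $1$. A single application of Lemma 3.1 therefore covers all the scales. With $u_j=U_j/\max_{i<I}|U_i|$ and $0/0=0$, it gives
$$\sum_{j<I}(A_j'-A_j)\le CE\max_{j<I}|U_j|\le C\Big\{K_3h+\Big(\sum_{j<I}E(|U_j|-K_3h)_+^2\Big)^{1/2}\Big\}\le Ch.$$
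The last inequality uses (3.4) and (3.6).

Next take $j<I$, $n=2^{j+1}$, $G=n^{-1/2}S_n(y_j)$ and $W=n^{-1/2}S_n(y_{j+1}-y_j)$. Use $|G|\le K_3h+(|G|-K_3h)_+$, followed by (3.4) and (3.5). This gives
$$A_{j+1}-A_j'=2E\langle G,W\rangle+E|W|^2\le Ch\big(v_j+\sqrt{\lambda_jv_j}\big).$$
By (3.6) and the Cauchy–Schwarz inequality, these bounds also add up to at most $Ch$. Thus $A_I\le Ch$.

Finally, (3.5) applies to $y-y_I$ with $n=2^I$, and so $2^{-I}E|S_{2^I}(y)|^2\le Ch$. Taking the supremum over $y$ and $I$ gives $h^2\le Ch$. ∎

We now construct the exceptional subspace. Let $n\ge3$, $J=\lceil\log_2n\rceil$ and $m=\lceil J^2\eta_{2^J}^2\rceil$. For $0\le j\le J$, let $\Gamma_j$ be the bounded positive operator on $L_2(Q)$ with quadratic form $2^{-j}ES_{2^j}(g)^2$.

With $C$ as in Lemma 3.3, the spectral subspace of $\Gamma_j$ for $(C,\infty)$ has dimension less than $m$. Indeed, if it contained orthonormal functions $g_1,\dots,g_m$, then $y=m^{-1/2}(g_1,\dots,g_m)$ would belong to $\mathcal Y$ and contradict the lemma.

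Let $\mathcal E_n$ be the sum of these $J+1$ subspaces, and let $\Pi$ be the orthogonal projection on it. Put
$$m_n=(J+1)m,\qquad\Delta_n=2\eta_n^2m_n\log(3\eta_n).$$
Then $\dim\mathcal E_n\le m_n\le\Delta_n=n^{o(1)}$, and $\Delta_n$ depends only on $\phi$. Apply binary expansion of $L$ to $g-\Pi g$, and (2.1) to $\Pi g$. We obtain
$$\|S_L(g)\|_2\le\sqrt L\,\big(C\|g\|+\eta_n\|\Pi g\|\big),\qquad L\le n.\tag{3.7}$$

Let $y=(g_k)$ be a square integrable function with values in $\ell_2$, and put $\omega^2(y)=\sup_{|u|\le1}E\langle u,y\rangle^2$. If $(e_i)$ is an orthonormal basis of $\mathcal E_n$, then
$$\sum_k\|\Pi g_k\|^2=\sum_i|E(e_iy)|^2\le m_n\,\omega^2(y).\tag{3.8}$$
Squaring (3.7) and summing over $k$ gives
$$E|S_L(y)|^2\le L\big(CE|y|^2+\Delta_n\,\omega^2(y)\big),\qquad L\le n.\tag{3.9}$$

**Lemma 3.4.** *Let $\mathcal G$ be a finite class of real functions with $\|g\|\le\sigma$ and $|g|\le b$. For $x\ge\max(\log|\mathcal G|,\Delta_n)$,*
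$$P\Big(\max_{g\in\mathcal G}|S_n(g)|>C(\sigma\sqrt{nx}+bx)\Big)\le2e^{-x/\Delta_n}.$$

*Proof.* First take one function with $|g|\le b$, and put $v(g)=\max_{L\le n}L^{-1/2}\|S_L(g)\|_2$. We claim that, for $z\ge1$,
$$P\big(|S_n(g)|>C(v(g)\sqrt{nz}+bz)\big)\le e^{-z}.\tag{3.10}$$
This is trivial if $N=\lceil z\rceil$ exceeds $n$. Otherwise cut the sum into $N$ blocks of length at most $2n/N$, and put $a=C(v(g)\sqrt{n/N}+b)$. Successive conditioning and Lemma 3.1 give $E\exp(|S_n(g)|/a)\le e^N$. Hence $P(|S_n(g)|>2Na)\le e^{-N}$, which proves (3.10).

Choose a maximal subset $\mathcal G'\subset\mathcal G$ whose projections under $\Pi$ are more than $\sigma/\eta_n$ apart. Comparison of volumes gives $|\mathcal G'|\le(3\eta_n)^{m_n}$. For each $g\in\mathcal G$, choose $g'\in\mathcal G'$ with $\|\Pi(g-g')\|\le\sigma/\eta_n$.

Then $|g-g'|\le2b$, and $v(g-g')\le C\sigma$ by (3.7). Apply (3.10) to these differences with $z=2x$. The total probability of failure is at most $e^{-x}$.

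The members of $\mathcal G'$ satisfy $v(g')\le\eta_n\sigma$. Apply (3.10) to them with $z=x/\eta_n^2$. The total probability of failure is at most
$$(3\eta_n)^{m_n}e^{-x/\eta_n^2}\le e^{-x/(2\eta_n^2)}\le e^{-x/\Delta_n}.$$
Both thresholds are at most $C(\sigma\sqrt{nx}+bx)$. ∎

Now let $X_0$ have density $f$ with respect to a $\sigma$-finite measure, and put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use the selection by tests of Le Cam (1973) and Birgé (1983), with the bounded statistic of Baraud and Birgé (2018). For a finite set $\mathcal N$ of densities, put
$$\psi_{g,g'}=\frac{\sqrt{g'}-\sqrt g}{\sqrt{g'}+\sqrt g},\qquad\gamma(g)=\max\Big\{H(g,g'):g'\in\mathcal N,\ \sum_{t=1}^n\psi_{g,g'}(X_t)\ge0\Big\},$$
with $0/0=0$. Let $\hat f_{\mathcal N}$ minimize $\gamma$ over $\mathcal N$.

**Lemma 3.5.** *There is $c_0\in(0,1)$, depending only on $k_0$, with the following property. Suppose that $c_0n\varepsilon^2\ge\Delta_n\log n$, that $f_0\in\mathcal N$ satisfies $H(f,f_0)\le\varepsilon$, and that*
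$$\log\#\{g\in\mathcal N:H(f_0,g)\le u\}\le c_0nu^2\qquad\text{for }u\ge20\varepsilon.$$
*Then $EH^2(\hat f_{\mathcal N},f)\le123\,\varepsilon^2$.*

*Proof.* Put $\psi=\psi_{f_0,g}$, $w=(\sqrt{f_0}+\sqrt g)/2$, $a=H(f,f_0)$ and $a'=H(f,g)$. Expand $f=w^2+2w(\sqrt f-w)+(\sqrt f-w)^2$. We have $|\psi|\le1$ and
$$\int\psi w^2=0,\qquad\int2\psi w(\sqrt f-w)=\frac{a^2-a'^2}2,\qquad\int(\sqrt f-w)^2\le\frac{(a+a')^2}4.$$
Also $\int\psi^2w^2=H^2(f_0,g)/4\le(a+a')^2/4$. Therefore
$$E\psi\le\tfrac32a^2-\tfrac16a'^2,\qquad\|\psi\|\le a+a'.$$

Let $u=20\varepsilon2^i$ with $i\ge0$, and consider the $g\in\mathcal N$ with $u/2<H(f_0,g)\le u$. For these, $E\psi\le-0.03u^2$ and $\|\psi\|\le2u$. Apply Lemma 3.4 with $x=c_0nu^2$, choosing $c_0$ so that $C(2\sqrt{c_0}+c_0)<0.03$. All the corresponding test sums are negative, except with probability at most $2n^{-400\cdot4^i}$.

Summing over $i$ shows that $\gamma(f_0)\le10\varepsilon$ with probability at least $1-1/n$. By antisymmetry, $H(g,g')\le\max(\gamma(g),\gamma(g'))$ on $\mathcal N$. On this event we thus have $H(\hat f_{\mathcal N},f)\le11\varepsilon$. The lemma follows because $H^2\le2$ and $n\varepsilon^2\ge1$. ∎

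Finally assume $C_2$, and put $\Phi_{l,k}(x)=2^{ld/2}\Phi(2^lx-k)$. The estimator of $D^\nu f$ considered by Prakasa Rao (2000) and by Hosseinioun, Doosti and Niroumand (2009) is
$$\hat f_n^{\,\nu}=\sum_{k\in\mathbb Z^d}\hat a_{lk}\Phi_{l,k},\qquad\hat a_{lk}=\frac{(-1)^{|\nu|}}n\sum_{t=1}^n(D^\nu\Phi_{l,k})(X_t).\tag{3.11}$$
Let $M=2^{ld}$, and suppose that $n^\delta\le M\le n$ for a fixed $\delta>0$. In the rest of this section, constants may also depend on $\phi,\delta,\Phi,\nu,\|f\|_\infty$ and on $p$ and $K$ below.

Put $G_k(x)=\sqrt M(D^\nu\Phi)(2^lx-k)$ and $y=(G_k)_k$. The supports of the $G_k$ have bounded overlap, so
$$|y|^2\le CM,\qquad\omega^2(y)\le C.\tag{3.12}$$

Let $2\le p<\infty$ and let $K$ be compact. Lemma 3.1 and (3.7) give $\|S_n(G_k)\|_p\le C\sqrt n(1+\eta_n\|\Pi G_k\|)$. By (3.8),
$$\sum_k(\eta_n\|\Pi G_k\|)^p\le C\Delta_n^{p/2}\le CM.$$
At most $CM$ of the supports of the $\Phi_{l,k}$ meet $K$. Summing over these $k$ and using bounded overlap again, we find
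$$E\|\hat f_n^{\,\nu}-E\hat f_n^{\,\nu}\|_{L_p(K)}^p\le CM^{p/2-1}\frac{2^{l|\nu|p}}{n^p}\sum_kE|S_n(G_k)|^p\le C\Big(\frac{2^{l(d+2|\nu|)}}n\Big)^{p/2}.\tag{3.13}$$
Hölder's inequality extends the final bound to $1\le p<2$.

**Lemma 3.6.** *In this setting, $\kappa=\sum_{t\in\mathbb Z}P(X_t=X_0)$ is finite, and*
$$\frac{E|S_n(y)|^2}{nM}\longrightarrow\kappa\int(D^\nu\Phi)^2.$$

*Proof.* Put $a_L=E|S_L(y)|^2$ and $\zeta=\int(D^\nu\Phi)^2>0$. By (3.9) and (3.12), $a_L\le CLM$ for $L\le n$. Apply Lemma 3.1 to $\langle u,y\rangle$ for a countable dense set of unit vectors $u$. This gives
$$|E(S_L(y)\mid\mathcal A_0)|\le C(\eta_n\sqrt L+\sqrt M)\quad\text{a.s.}$$
Consequently, for $L+L'\le n$,
$$|a_{L+L'}-a_L-a_{L'}|\le C\sqrt{LM}\,(\eta_n\sqrt{L'}+\sqrt M).$$
Fix $L_0$. Halve $\{1,\dots,n\}$ repeatedly, as evenly as possible, until the lengths $L_i$ of the pieces lie in $[L_0,2L_0]$. A generation with pieces of length about $L$ contributes an error of at most $CnM(\eta_nM^{-1/2}+L^{-1/2})$. Hence
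$$\Big|a_n-\sum_ia_{L_i}\Big|\le CnM\Big(\frac{\eta_n\log n}{\sqrt M}+\frac1{\sqrt{L_0}}\Big).\tag{3.14}$$

The kernel $M^{-1}\langle y(x),y(x')\rangle$ is bounded and vanishes when $|x-x'|>C2^{-l}$. On the diagonal it equals $\Theta(2^lx)$, where $\Theta=\sum_k(D^\nu\Phi)^2(\cdot-k)$ is bounded and periodic with mean $\zeta$. The law of $X_0$ restricted to $\{X_t=X_0\}$ is absolutely continuous. Dominated convergence off the diagonal, and the Riemann–Lebesgue lemma for periodic functions on it, give
$$M^{-1}E\langle y(X_0),y(X_t)\rangle\to\zeta P(X_t=X_0).$$
The same argument with an independent copy of $X_0$ gives $M^{-1}|Ey|^2\to0$. For fixed $L$, it follows that $a_L/(LM)\to\zeta\kappa_L$, where
$$\kappa_L=\sum_{|t|<L}(1-|t|/L)P(X_t=X_0).$$
The $\kappa_L$ increase to $\kappa$, and they are bounded because $a_L\le CLM$. In (3.14), let $n\to\infty$ and then $L_0\to\infty$. ∎

## 4. Main Results

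The sequence $\Delta_n=n^{o(1)}$ below depends only on $\phi$, and $n\ge3$. In Theorems 4.1 and 4.2, $C$ and $c$ depend only on $k_0$.

**Theorem 4.1.** *Assume $C_1$.*

*(a) There is a subspace $\mathcal E_n\subset L_2(Q)$ of dimension at most $\Delta_n$ such that*
$$\mathrm{Var}\sum_{t=1}^Lg(X_t)\le CL\|g\|^2\qquad\text{for all }g\perp\mathcal E_n\text{ and }L\le n.$$

*(b) Every square integrable function $y$ with values in a separable Hilbert space satisfies*
$$E|S_n(y)|^2\le CnE|y|^2+n\Delta_n\sup_{|u|\le1}E\langle u,y\rangle^2.$$

*(c) Every finite class $\mathcal G$ of real functions with $\|g\|\le\sigma$ and $|g|\le b$ satisfies*
$$E\max_{g\in\mathcal G}|S_n(g)|\le C\Big\{\sigma\sqrt{n(\log|\mathcal G|+\Delta_n)}+b(\log|\mathcal G|+\Delta_n)\Big\}.$$

*Proof.* Parts (a) and (b) follow from (3.7) and (3.9). For (c), take $x=t(\log|\mathcal G|+\Delta_n)$ in Lemma 3.4 and integrate over $t\ge1$. ∎

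With $\Delta_n$ replaced by $1$, part (c) is the inequality on which chaining with brackets rests for independent data; see van der Vaart (1998, Chapter 19).

For a class $\mathcal F$ of densities, let
$$R_n^\phi(\mathcal F)=\inf_{\hat f}\sup EH^2(\hat f,f).$$
The infimum is over estimators based on $X_1,\dots,X_n$. The supremum is over all sequences that satisfy $C_1$ and have marginal density $f\in\mathcal F$. Let $R_n^0(\mathcal F)$ be the same risk for independent observations. Let $N(\varepsilon)$ be the least number of Hellinger balls of radius $\varepsilon$ that cover $\mathcal F$.

**Theorem 4.2.** *(a) For every class $\mathcal F$, if $\log N(\varepsilon_n)\le n\varepsilon_n^2$, then*
$$R_n^\phi(\mathcal F)\le C\Big(\varepsilon_n^2+\frac{\Delta_n\log n}n\Big).$$
*The bound is attained by an estimator that does not depend on $\phi$.*

*(b) Suppose that $f\le Bg$ for all $f,g\in\mathcal F$. Then, for $n\ge B/c$,*
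$$R_n^0(\mathcal F)\le R_n^\phi(\mathcal F)\le C\Big(R^0_{\lfloor cn/B\rfloor}(\mathcal F)+\frac{\Delta_n\log n}n\Big).$$
*In particular, if $R_n^0(\mathcal F)\asymp n^{-a}$ with $0<a<1$, then $R_n^\phi(\mathcal F)\asymp n^{-a}$, however slowly $\phi$ tends to zero.*

*Proof.* For (a), let $\mathcal N$ be a smallest $\varepsilon_n$-net. Apply Lemma 3.5 with $c_0\varepsilon^2=\varepsilon_n^2+\Delta_n(\log n)/n$.

The first inequality in (b) holds because independent sequences satisfy $C_1$. For the second, put
$$c=c_0/16,\qquad n'=\lfloor cn/B\rfloor,\qquad\varepsilon^2=8R_{n'}^0(\mathcal F)+\frac{\Delta_n\log n}{c_0n}.$$
Some estimator based on $n'$ independent observations has maximal risk at most $\varepsilon^2/8$. It lies within $\varepsilon/2$ of the truth with probability at least $1/2$. With that probability, it therefore identifies the true member of any subset of $\mathcal F$ whose points are more than $\varepsilon$ apart.

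Suppose that $N\ge2$ such points lie within distance $u$ of some $f_0\in\mathcal F$. The Kullback–Leibler divergence of each such $g$ from $f_0$ is at most $\int(g-f_0)^2/f_0\le4Bu^2$. Fano's inequality gives, for $u\ge20\varepsilon$,
$$\log N\le8Bn'u^2+2\log2\le c_0nu^2.$$
Since $H\le\sqrt2$, these separated subsets have bounded size. A maximal one is an $\varepsilon$-net of $\mathcal F$ and satisfies the hypotheses of Lemma 3.5. ∎

**Theorem 4.3.** *Assume $C_1$ and $C_2$, and let $n^\delta\le2^{ld}\le n$ for some $\delta>0$. The estimator (3.11) has the following properties.*

*(a) For $1\le p<\infty$ and compact $K$,*
$$E\|\hat f_n^{\,\nu}-E\hat f_n^{\,\nu}\|_{L_p(K)}^p=O\Big(\big(2^{l(d+2|\nu|)}/n\big)^{p/2}\Big).$$
*If also $D^\nu f\in B^s_{p,q}(\mathbb R^d)$ with $0<s<r$ and $1\le q\le\infty$, and $2^l\asymp n^{1/(2s+2|\nu|+d)}$, then*
$$E\|\hat f_n^{\,\nu}-D^\nu f\|_{L_p(K)}=O\big(n^{-s/(2s+2|\nu|+d)}\big).$$

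*(b) The series below converges, and*
$$\int_{\mathbb R^d}\mathrm{Var}\,\hat f_n^{\,\nu}(x)\,dx\sim\frac{2^{l(d+2|\nu|)}}n\Big(1+2\sum_{t\ge1}P(X_t=X_0)\Big)\int(D^\nu\Phi)^2.$$
*Thus, if ties have probability zero, the constant is the same as for independent observations.*

*Proof.* The first bound is (3.13). By integration by parts, $E\hat f_n^{\,\nu}$ is the projection of $D^\nu f$ at level $l$. Its $L_p$ distance from $D^\nu f$ is $O(2^{-ls})$ when $D^\nu f\in B^s_{p,q}$ and $0<s<r$ (Meyer, 1992). This proves (a). By orthonormality, the integrated variance equals $2^{2l|\nu|}n^{-2}E|S_n(y)|^2$. Lemma 3.6 now gives (b). ∎

When $\log N(\varepsilon)=O(1/\varepsilon)$, Theorem 4.2(a) gives the rate $n^{-2/3}$. The last theorem shows that the other three mixing conditions do not.

**Theorem 4.4.** *There is a class $\mathcal F$ with $\log N(\varepsilon)=O(1/\varepsilon)$ for which the following holds. For each of $\alpha$, $\beta$ and $\rho$, there is a sequence tending to zero such that the minimax risk $R_n$, over stationary processes whose coefficients are bounded by that sequence, satisfies $n^{2/3}R_n\to\infty$.*

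*Proof.* Let $\mathcal F$ consist of the laws of $(\theta_i+\xi_i)_{i\ge1}$, where the $\xi_i$ are independent standard normal variables and $\sum i^2\theta_i^2\le1$. They are dominated by the law with $\theta=0$. We have $H^2=2(1-e^{-|\theta-\theta'|^2/8})\asymp|\theta-\theta'|^2$, and this ellipsoid has entropy $O(1/\varepsilon)$. The classical facts on mixing used below are collected in Bradley (2005).

*The cases of $\alpha$ and $\beta$.* Take a stationary renewal process on $\mathbb Z$ with $P(\text{gap}\ge k)=k^{-3/2}$. It is a function of a stationary, irreducible, aperiodic countable Markov chain, and so it is $\beta$-mixing. At each renewal, draw an independent observation from $f$ and repeat it until the next renewal.

The coefficient $\beta(k)$ of the resulting sequence is at most that of the renewal process plus the probability of no renewal in $(0,k]$. This bound tends to zero and does not involve $f$. It also bounds $\alpha(k)$. With probability of order $n^{-1/2}$, independently of the values drawn, the sample consists of one repeated value. Hence $R_n\ge cn^{-1/2}R_1^0(\mathcal F)$, and $R_1^0(\mathcal F)>0$.

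*The case of $\rho$.* Following the examples in Ibragimov and Rozanov (1978), take a centred Gaussian sequence of variance one whose spectral density $w$ is proportional to
$$\exp\sum_{k\ge2}\frac{\cos k\lambda}{k\log k}.$$
The conjugate sine series converges uniformly. By the theorems of Helson–Sarason and Kolmogorov–Rozanov, a stationary Gaussian sequence is $\rho$-mixing when $\log w$ is a constant plus the conjugate of a continuous function.

Take independent copies $\xi^{(i)}$ of this sequence and set $X_t=(\theta_i+\xi_t^{(i)})_{i\ge1}$. Maximal correlation does not increase when independent copies are combined (the Csáki–Fischer theorem). So $(X_t)$ has the same $\rho$ coefficients for every $\theta$.

Let $\Sigma_n$ be the covariance matrix of $n$ successive terms of one copy, and put $I_n=\mathbf 1^{\mathsf T}\Sigma_n^{-1}\mathbf 1$. The function $1/w$ is continuous and vanishes at zero. The Cauchy–Schwarz inequality and Fejér's theorem give
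$$I_n=\sup_{a\ne0}\frac{(\sum_ta_t)^2}{a^{\mathsf T}\Sigma_na}\le\frac1{4\pi^2}\int_{-\pi}^\pi\Big|\sum_{t=1}^ne^{it\lambda}\Big|^2\frac{d\lambda}{w(\lambda)}=o(n).$$
By sufficiency, the experiment reduces to independent observations $N(\theta_i,1/I_n)$. Its minimax risk over the ellipsoid is at least a constant times $\min(1,I_n^{-2/3})$ (Pinsker, 1980). Hence $n^{2/3}R_n\to\infty$. ∎
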